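# SYSTEMS OF EQUATIONS WITH NO ONE-TO-ONE PIECEWISE LINEAR INTERPOLANT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A simplicial algorithm replaces a mapping $f$ by the piecewise linear mapping that agrees with $f$ at the vertices of a triangulation. Eaves and Scarf [5] showed that the signs of the determinants of this interpolant govern both the direction of the computational path and the indices of the solutions. When all the determinants are positive, the path is monotone and the solution is unique. After their Theorem 6.3 they remark that this yields uniqueness, on fine enough subdivisions, for convex programs and for complementarity problems whose Jacobian is a P-matrix.

In this paper we ask how far that argument can be carried if the triangulation may be adapted to $f$, with simplices of any number, size and shape. We prove three results.

* **In $R^3$ a single exceptional point can defeat every triangulation.** We construct a homeomorphism of $R^3$ that is a P-function, and is smooth with a P-matrix Jacobian away from the origin. On every finite triangulation of a certain non-convex pyramid, its interpolant has both a negative and a positive determinant. The mapping can be taken to be bi-Lipschitz. Alternatively it can have any prescribed finite number of continuous derivatives, with a Jacobian that vanishes at the origin (Theorem 4.1).

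* **In higher dimensions convexity of the domain does not help.** For every $n\ge4$ there is a bi-Lipschitz P-function on a convex polyhedron in $R^n$ such that no interpolant is one-to-one and every interpolant has a determinant that is negative or zero. For large $n$ the polyhedron can be a simplex (Theorem 5.2).

* **In the plane no differentiability is needed.** Given a continuous one-to-one mapping of a planar polyhedron into $R^2$, every triangulation has a subdivision on which the interpolant is one-to-one (Theorem 6.1).

Thus one-to-one interpolants exist for all continuous one-to-one mappings of all polyhedra in $R^n$ exactly when $n\le2$.

The positive result for continuously differentiable mappings with non-singular Jacobian goes back to Whitehead [13]. Iwaniec and Onninen [9] treat diffeomorphisms of open sets, using locally finite triangulations. If the approximation need not agree with $f$ at the vertices, then every homeomorphism of $R^2$ or $R^3$ can be approximated by piecewise linear homeomorphisms, by theorems of Radó and Moise (see [10]). The obstruction in our three-dimensional example therefore comes entirely from the requirement of interpolation.

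Planar approximation in stronger norms has been studied by Mora-Corral [11] for mappings that are smooth outside a point, and by Daneri and Pratelli [3] for bi-Lipschitz mappings; Hencl [8] gives a survey. It is well known in that literature that a badly chosen fine triangulation can reverse triangles. The construction in [3] interpolates on most of the domain and uses an extension theorem on the rest. Boedihardjo and Geng [2] obtain one-to-one interpolants of continuous simple curves. The closest earlier negative result is that of Donaldson and Sullivan [4], who found a topological embedding of the four-dimensional ball that cannot be approximated by bi-Lipschitz ones. I know of no earlier example defeating all triangulations that is three-dimensional, bi-Lipschitz, or a P-function.

Two questions are not settled here. Our examples are not gradients of convex functions. And in $R^3$ we need either a non-convex domain or a prescribed initial triangulation.

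## 2. Piecewise Linear Interpolation on Polyhedra

As in [5], a *polyhedron* in $R^n$ is a finite union of compact convex polyhedra of dimension $n$. A *triangulation* is a finite complex of straight simplices whose union is the polyhedron.

**2.1. [Definition]** Let $K$ be a triangulation of $P$ and let $f:P\to R^n$. The *interpolant* $f_K$ agrees with $f$ at the vertices of $K$ and is affine on each simplex. An $n$-simplex is *positive*, *negative* or *flat* according as the determinant of $f_K$ on it is positive, negative or zero.

The images of two adjacent simplices of opposite sign overlap. Hence, if $P$ has connected interior and $f_K$ is one-to-one, the simplices are all positive or all negative.

**2.2. [Definition]** A *P-matrix* is a square matrix whose principal minors are all positive. A mapping $f$ is a *P-function* if for any $x\ne x'$ there is a $j$ with
$$(x_j-x'_j)\,(f_j(x)-f_j(x'))>0 .$$

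A differentiable mapping of $R^n$ whose Jacobian is everywhere a P-matrix is a P-function [7, 12]. If the Jacobian is also continuous, every triangulation has a subdivision with only positive simplices. One subdivides finely while keeping the shapes of the simplices bounded, so that the derivative of the interpolant is uniformly close to that of $f$.

The following informal remarks, which are not used in the proofs, explain how an exceptional point can interfere.

Suppose that $f(0)=0$ and that the origin is the apex of a pyramid with base $Q$. A tetrahedron with vertices $0,x^1,x^2,x^3$ has determinant $\det(UV^{-1})$, where $V$ has columns $x^j$ and $U$ has columns $f(x^j)$. This is the expression in Theorem 6.2 of [5]. Its sign depends only on the directions of the $x^j$ and of their images. The tetrahedra at the apex thus give a triangulation of $Q$ in which each vertex carries a label in another plane. There is some freedom in the labels, since $x^j$ may slide along its ray.

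We shall make $Q$ a thin curved channel. The labels will lie in a second such channel, with length and width interchanged. If there are no negative triangles, the curvature forces five edge paths across each channel, and these meet in twenty-five vertices. The labels of those vertices must satisfy a system of inequalities, and we arrange that no amount of sliding can satisfy them all. The use of two transverse channels is reminiscent of the lower bound of Aronov, Seidel and Souvaine [1] on the size of compatible triangulations of two polygons.

## 3. A Labelling Problem

Put $d=300$ and $I=\{-2,-1,0,1,2\}$. Fix two smooth functions $\rho$ and $\varphi$ of $(a,b)\in R^2$, as follows.

The function $\rho\ge 0$ equals $100$ on $[-3,3]^2$, vanishes when $\max(|a|,|b|)\ge d-1$, and satisfies $|\rho_a|,|\rho_b|\le 1/2$.

The function $\varphi$ vanishes outside $[-3,3]^2$. For $i,k\in I$ it is constant on the square $|a-i|,|b-k|\le1/4$, with value
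$$\varphi_{ik}=\begin{cases}\pi & (i,k)=(2,2)\text{ or }(-2,-2),\\ \pi/2 & (i,k)=(0,0),\\ 0&\text{otherwise.}\end{cases}$$

Let $\theta$ and $W$ be positive numbers with $\theta/W\ge10^{10}$, and put $\Lambda=\theta/(2W)$. For $(a,b,t)\in R^3$ define
$$\alpha=b+\rho\cos(t-\varphi),\qquad \beta=a+\rho\cos t,$$
$$\sigma=(a,\;W\alpha-\theta a^2),\qquad \tau=(W\beta-\theta b^2,\;b).$$
Thus $(a,\alpha)$ are curvilinear coordinates in the $\sigma$-plane, and $(\beta,b)$ are curvilinear coordinates in the $\tau$-plane.

The bounds on $\rho$ show that $|b|<d-1$ implies $|\alpha|<d-1$, and that $|a|<d-1$ implies $|\beta|<d-1$. Consequently, near the boundary of the region
$$Q_0=\{|a|\le d,\ |\alpha|\le d\}$$
of the $\sigma$-plane, we have $b=\alpha$ and $\beta=a$. There $\tau=\tau_0(\sigma)$, where $\tau_0$ is the orientation-preserving diffeomorphism
$$(a,\,Wb-\theta a^2)\mapsto(Wa-\theta b^2,\,b).$$

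We replace $Q_0$ by a simple polygon $Q$, whose boundary is divided into south, east, north and west sides, with the following properties. A *corner* is a boundary point at which the angle is not $\pi$.

1. Throughout $Q$ we have $|a|,|\alpha|\le d+1/4$. On the west and east sides $a$ is within $1/4$ of $-d$ and $d$ respectively. On the south and north sides the same holds for $\alpha$.

2. As the boundary is traversed counterclockwise, $a$ increases strictly along the south side and $\alpha$ decreases strictly along the west side.

3. For each $j\in I$, the south side has a corner with $\Lambda(a-j)^2\le1/4$, and the west side has a corner with $\Lambda(\alpha-j)^2\le1/4$.

4. For any finite set of boundary points that includes the corners, taken in counterclockwise order, the closed polygon through their $\tau_0$-images has positive signed area.

To obtain $Q$, inscribe a polygon with very short edges in the boundary of $Q_0$, using the four corners of $Q_0$ among its vertices. Then move the vertices very slightly, so that no three consecutive ones are collinear. Properties 1–3 are immediate. In property 4 the image polygons have bounded length and are uniformly close to the boundary of $\tau_0(Q_0)$, so their signed areas are close to its area.

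**3.1. [Definition]** A *labelled triangulation* is a triangulation of $Q$ together with a choice, for each vertex $v$, of a triple $(a,b,t)$ with $\sigma(a,b,t)=v$. The *label* of $v$ is $\tau(v)=\tau(a,b,t)$. A triangle with vertices $p,q,r$ in counterclockwise order is positive, negative or flat according to the signed area of $\tau(p),\tau(q),\tau(r)$.

Every corner of $Q$ is a vertex. At every vertex $|\alpha|,|\beta|\le d+1/4$, and at boundary vertices $b=\alpha$ and $\beta=a$.

**3.2. [Theorem]** *Every labelled triangulation has a positive triangle and a negative triangle.*

The signed areas of the label triangles add up to the signed area in property 4, so some triangle is positive.

For the rest of this section suppose that a labelled triangulation without negative triangles exists, and fix one with the fewest vertices. Three lemmas will lead to a contradiction.

**3.3. [Lemma]** *A simple cycle of edges whose labels are collinear encloses no vertex.*

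Otherwise we could delete the enclosed vertices and triangulate the inside of the cycle by diagonals. All the new triangles would be flat, contrary to minimality.

For a real number $c$ define functions on the $\tau$-plane and the $\sigma$-plane by
$$\Phi_c=\beta-\Lambda(b-c)^2,\qquad \Psi_c=\alpha-\Lambda(a-c)^2 .$$
Both are convex. Indeed,
$$\Phi_c=\tau_1/W+2\Lambda\tau_2^2-\Lambda(\tau_2-c)^2,$$
and $\Psi_c$ has the same form with $(\sigma_2,\sigma_1)$ in place of $(\tau_1,\tau_2)$.

The *plateau* of a vertex $v$ is the set of vertices that can be reached from $v$ along edges without changing the label.

**3.4. [Lemma]** *Let $C$ be the plateau of $v$. Suppose either that $C$ contains no boundary vertex, or that $v$ is its only boundary vertex and lies in the relative interior of the west side. Then, for each $c$, some vertex adjacent to $C$ has a larger value of $\Phi_c$ than $v$.*

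Suppose not, and put $w=\tau(v)$. We have
$$\Phi_c(w+z)=\Phi_c(w)+\nabla\Phi_c(w)\cdot z+\Lambda z_2^2,\qquad \partial\Phi_c/\partial\tau_1>0 .$$
Hence, for every edge from $C$ to a vertex $p\notin C$, the non-zero vector $\tau(p)-w$ lies in the open half-plane $\nabla\Phi_c(w)\cdot z<0$. This half-plane contains $(-1,0)$. We assign to the edge the argument of that vector, taken in an open interval of length $\pi$ that contains $\pi$.

Let $u$ be the piecewise linear function equal to $1$ on $C$ and to $0$ at the other vertices. The set $u=1/2$ is a disjoint union of paths and loops, which cross exactly the edges just considered. Orient these curves with $C$ on their left.

When a curve crosses a triangle with two vertices in $C$, the argument does not change. When it crosses a triangle with one vertex in $C$, it passes counterclockwise about that vertex. Since the triangle is not negative, the argument does not decrease. So the argument is non-decreasing along each curve.

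If $C$ has no boundary vertex, some loop separates $v$ from the boundary of $Q$. The argument is constant on this loop. The outer ends of the edges it crosses therefore have collinear labels. These vertices form a closed edge walk, homotopic to the loop within $\{u\le1/2\}$, so the walk winds about $v$. One of the simple cycles into which it decomposes encloses $v$. This contradicts Lemma 3.3.

In the other case the set $u=1/2$ contains exactly one path. It starts on the boundary edge that follows $v$ in counterclockwise order and ends on the boundary edge that precedes $v$. By property 2, the vector of the first edge has negative second coordinate, so its argument exceeds $\pi$. The vector of the last edge has positive second coordinate, so its argument is less than $\pi$. This is again a contradiction, and the lemma is proved.

**3.5. [Lemma]** *For $i,k\in I$ there are simple edge paths $A_i$ from the south side to the north side, and $B_k$ from the west side to the east side, meeting the boundary only at their ends, such that:*

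1. *$|a-i|<1/4$ at the vertices of $A_i$, and $\alpha(v')>\alpha(v)-1$ whenever $v'$ comes after $v$ on $A_i$;*
2. *$|b-k|<1/4$ at the vertices of $B_k$, and $\beta(v')>\beta(v)-1$ whenever $v'$ comes after $v$ on $B_k$.*

To construct $B_k$ we maintain a current vertex $v$ and a centre $c$. Call $\eta=\Phi_c(\tau(v))$ the *height* and $\Lambda(b(v)-c)^2$ the *penalty*. Their sum is $\beta(v)$.

Begin with $c=k$, at a vertex of the west side that maximizes $\Phi_k$ on that side. By properties 1 and 3 the initial height is at least $-d-1/2$, and the initial penalty is at most $3/4$. Then repeat the following step.

> If the plateau of $v$ contains a vertex of the east side, walk within the plateau until that side is reached, and stop. Otherwise walk through the plateau to an adjacent vertex with a larger value of $\Phi_c$. If the penalty at the new vertex is at least $1$, replace $c$ by the value of $b$ there.

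The height increases at each step, and each replacement raises it by at least $1$. It never exceeds $d+1/4$, so there are at most $2d$ replacements. The penalty never exceeds $2d+1$, so each replacement moves $c$ by at most $\sqrt{(2d+1)/\Lambda}$. It follows that throughout the walk
$$|b-k|\le(2d+1)\sqrt{(2d+1)/\Lambda}<1/4 .$$

We must check that Lemma 3.4 permits each step. By the last inequality no plateau that we visit meets the north or south side. The first plateau misses the east side, where $\beta\ge d-1/4$, and it contains only one west vertex by property 2. No later plateau meets the west side. Before the first replacement this follows from the choice of the initial vertex, and afterwards it follows from $\beta\ge\eta\ge-d+1/2$.

The height increases strictly and there are finitely many possible pairs $(v,c)$. So the walk ends, necessarily on the east side. At the end of each step we have $\eta\le\beta<\eta+1$, which gives the required inequality for $\beta$. Erasing loops in the order in which they are formed leaves a simple path whose vertices keep their order. This is $B_k$.

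The construction of $A_i$ is the same, with $\Psi_c,\alpha,a$ in place of $\Phi_c,\beta,b$, and with plateaus replaced by single vertices. Here the ascent is immediate. At an interior vertex, or at a vertex in the relative interior of the south side, a short upward segment lies in a triangle of $Q$. The function $\Psi_c$ increases along this segment, so by convexity it is larger at some other vertex of that triangle. This proves Lemma 3.5.

We now complete the proof of Theorem 3.2. The paths $A_i$ are disjoint, and by property 2 they are ordered from west to east. The paths $B_k$ are disjoint and ordered from south to north. Let $v_{ik}$ be the first vertex of $B_k$ that lies on $A_i$.

Since $A_i$ separates the west side from $A_{i+1}$, the vertices $v_{ik}$ occur along $B_k$ in the order of $i$. For fixed $i$, the initial parts of the $B_k$ ending at the $v_{ik}$ are disjoint paths across the disc to the west of $A_i$. Their ends therefore occur along $A_i$ in the order of $k$.

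Let $x_{ik}=\cos(t-\varphi_{ik})$ and $y_{ik}=\cos t$, where $t$ belongs to the triple chosen at $v_{ik}$. At that vertex $\alpha=b+100x_{ik}$ and $\beta=a+100y_{ik}$. With $\delta=(1+3/2)/100=1/40$, Lemma 3.5 gives
$$x_{ik}\le x_{i,k+1}+\delta,\qquad y_{ik}\le y_{i+1,k}+\delta .$$
By the choice of $\varphi$,
$$x_{22}=-y_{22},\qquad x_{-2,-2}=-y_{-2,-2},\qquad x_{00}^2+y_{00}^2=1,$$
and $x_{ik}=y_{ik}$ at the other twenty-two positions. Hence
$$x_{11}\le x_{12}+\delta=y_{12}+\delta\le y_{22}+2\delta,$$
$$y_{11}\le y_{21}+\delta=x_{21}+\delta\le x_{22}+2\delta .$$
Adding these gives $x_{11}=y_{11}\le2\delta$. Therefore
$$x_{00}\le x_{01}+\delta=y_{01}+\delta\le y_{11}+2\delta\le4\delta,$$
$$y_{00}\le y_{10}+\delta=x_{10}+\delta\le x_{11}+2\delta\le4\delta .$$
The same argument with negative indices gives $x_{00},y_{00}\ge-4\delta$. Thus $x_{00}^2+y_{00}^2\le1/50$, a contradiction. Theorem 3.2 is proved.

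## 4. The Main Theorem

**4.1. [Theorem]** *For each integer $r\ge0$ there are a homeomorphism $f$ of $R^3$ with $f(0)=0$, and a pyramid $\Pi$ with apex $0$ over a simple polygon, with the following properties.*

1. *$f$ is infinitely differentiable for $x\neq0$, and the matrices $|x|^{-2r}Df(x)$, $x\ne0$, lie in a compact set of P-matrices.*
2. *$f$ is a P-function of class $C^{2r}$ on $R^3$. For $r=0$ it is bi-Lipschitz.*
3. *Every triangulation of $\Pi$, or of a multiple $s\Pi$ with $s>0$, has both a negative and a positive tetrahedron at the origin. In particular its interpolant is not one-to-one.*

We shall choose $\theta$, then $W$, and then a third number $\varepsilon$, each sufficiently small in terms of $r$ and the earlier choices. In particular we require $W\le10^{-10}\theta$ and $W\le1/(d+1)$.

Fix an orthonormal basis $u^1,u^2,u^3$ none of whose components is zero. The assertions about P-matrices and P-functions will hold in the coordinates given by this basis, used in both domain and range. This change of coordinates does not affect the other assertions.

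*A periodic mapping.* Fix smooth functions $\kappa$ and $\chi$ of compact support, with $\kappa(a)=a^2$ for $|a|\le d+1$ and $\chi=1$ on $[-1,1]$. Define
$$S(a,b,t)=\big(a,\;\;W\alpha-\theta\kappa(a)\chi(Wb),\;\;\theta(t-\varphi)\big),$$
$$T(a,b,t)=\big(W\beta-\theta\kappa(b)\chi(Wa),\;\;b,\;\;\theta t\big).$$
For $|a|,|b|\le d+1$ the first two coordinates of $S$ and $T$ are $\sigma$ and $\tau$.

Put $s=t-\varphi$. With $a$ and $s$ held fixed, $\partial S_2/\partial b=W\mu$. With $b$ and $t$ held fixed, $\partial T_1/\partial a=W\nu$. Here
$$\mu=1+\rho_b\cos s-\theta\kappa(a)\chi'(Wb),\qquad \nu=1+\rho_a\cos t-\theta\kappa(b)\chi'(Wa).$$
For small $\theta$ both $\mu$ and $\nu$ lie in $[1/4,7/4]$. It follows that $S$ and $T$ are diffeomorphisms of $R^3$, with determinants $\theta W\mu$ and $\theta W\nu$. The monotonicity of $S_2$ in $b$ also shows that $(S_1,S_2)\in Q$ implies $|a|,|b|\le d+1$.

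Let $F=T\circ S^{-1}$. This mapping commutes with translation by $(0,0,2\pi\theta)$. Outside a closed solid cylinder $Z$ about the third axis it equals the linear mapping
$$M=\operatorname{diag}(W,\,1/W,\,1).$$
In particular $DF$ takes its values in a compact set.

An increment $dz$ of $S$ corresponds to $da=dz_1$, $ds=dz_3/\theta$, and
$$W\,db=\mu^{-1}\big(dz_2+\theta\kappa'(a)\chi(Wb)\,dz_1\big)+O(W)|dz| .$$
Substituting in $T$, and making the corresponding calculation for the inverse, we find
$$W\,DF=\mu^{-1}p\,q^{T}+O(W),\qquad W\,(DF)^{-1}=\nu^{-1}\bar p\,\bar q^{\,T}+O(W),$$
where
$$p=(-\theta\kappa'(b)\chi(Wa),\,1,\,\theta\varphi_b),\qquad q=(\theta\kappa'(a)\chi(Wb),\,1,\,0),$$
$$\bar p=(1,\,-\theta\kappa'(a)\chi(Wb),\,-\theta\varphi_a),\qquad \bar q=(1,\,\theta\kappa'(b)\chi(Wa),\,0).$$
The error terms are uniform on $R^3$, with constants that depend on $\theta$.

Let $E=\operatorname{diag}(1,1,2r+1)$ and $J=E\,DF$. Uniformly in $W$, the vectors $Ep$ and $q$ are within $O(\theta)$ of $(0,1,0)$, while $\bar p$ and $E^{-1}\bar q$ are within $O(\theta)$ of $(1,0,0)$. For small $\theta$, and then small $W$, we therefore have
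$$u^j\cdot Ju^j>0,\qquad u^j\cdot J^{-1}u^j>0\qquad(j=1,2,3).$$
Also $\det J>0$. The principal minors of order two of a $3\times3$ matrix are its determinant times the diagonal entries of its inverse. So, in the basis $u^j$, the matrices $J$ form a compact set of P-matrices.

*Passage to a cone.* The formula
$$X(z)=e^{\varepsilon z_3}(\varepsilon z_1,\,\varepsilon z_2,\,1)$$
defines a diffeomorphism of $R^3$ onto the half-space $x_3>0$. It carries vertical lines to rays and commutes with $M$. Put $f_0=X\circ F\circ X^{-1}$ on this half-space and $f_0=M$ elsewhere.

Then $f_0=M$ outside the cone $X(Z)$, and $f_0$ is a diffeomorphism of $R^3\setminus\{0\}$. It satisfies $f_0(\lambda x)=\lambda f_0(x)$ with $\lambda=e^{2\pi\theta\varepsilon}$. Its derivative and that of its inverse are therefore bounded, and $f_0$ is a bi-Lipschitz homeomorphism of $R^3$. Finally let
$$f=Y\circ f_0,\qquad Y(y)=(y^TM^{-1}y)^r\,y .$$
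This is a homeomorphism with $f(\lambda x)=\lambda^{2r+1}f(x)$. Its derivatives of order $j$ are $O(|x|^{2r+1-j})$, so it is of class $C^{2r}$.

The matrix $DY(y)$ is a positive multiple of
$$\mathrm{Id}+2r\,\frac{yy^TM^{-1}}{y^TM^{-1}y},$$
which is $E+O(\varepsilon)$ on the image of the cone. On $Z$ and $F(Z)$ the matrix $DX$ is a positive multiple of $\mathrm{Id}+O(\varepsilon)$. Hence on the cone $Df$ is a positive multiple of $J+O(\varepsilon)$, and is a P-matrix for small $\varepsilon$.

Outside the cone $Df$ is a positive multiple of
$$M+2r\,\frac{(Mx)(Mx)^T}{x^TMx}.$$
This is symmetric and positive definite, and so is a P-matrix in every orthonormal basis. Since $|x|^{-2r}Df(x)$ is unchanged when $x$ is replaced by $\lambda x$, assertion 1 follows.

*The P-function property.* The exceptional point prevents a direct appeal to [7], so we use Hadamard's covering argument. Suppose that Definition 2.2 fails for a pair $x\ne x'$. Then there is a diagonal matrix $\Gamma$, with diagonal entries in $[0,1]$, such that
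$$h(x)=\Gamma f(x)+(\mathrm{Id}-\Gamma)x$$
takes the same value at $x$ and $x'$. We show that every such $h$ is one-to-one.

Write $Df=\ell A$, where $\ell=|x|^{2r}$ and $A$ lies in the compact set of assertion 1. Then
$$Dh=(\ell\Gamma+\mathrm{Id}-\Gamma)(\Gamma'A+\mathrm{Id}-\Gamma')$$
for another diagonal matrix $\Gamma'$ with diagonal entries in $[0,1]$. The determinant of the second factor is a convex combination of $1$ and the principal minors of $A$. Thus $(Dh)^{-1}$ exists for $x\ne0$ and is bounded outside each ball about the origin.

A smooth path in $R^3\setminus\{0\}$ can therefore be lifted through $h$ from any preimage of its initial point. Indeed the lift stays away from the origin, because $h(0)=0$, and so it has bounded speed. Hence $h$ is a covering map from $\Omega=R^3\setminus h^{-1}(0)$ onto $R^3\setminus\{0\}$. The set $h^{-1}(0)$ is countable, so $\Omega$ is connected. Since $R^3\setminus\{0\}$ is simply connected, $h$ is one-to-one on $\Omega$.

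If $h$ had a zero other than the origin, a small neighborhood of that zero would repeat values taken at points of $\Omega$ near the origin. So $h$ is one-to-one on $R^3$, and assertion 2 follows.

*The pyramid.* In the original coordinates let
$$\Pi=\{s(\varepsilon v,1): v\in Q,\ 0\le s\le1\}.$$
The origin is a vertex of every triangulation of $\Pi$ or of a multiple of $\Pi$. Central projection of the tetrahedra containing it gives a triangulation of $Q$.

A vertex $x$ adjacent to the origin can be written as $X(S(a,b,t))$. It is then a positive multiple of $(\varepsilon\sigma,1)$, and $f(x)$ is a positive multiple of $(\varepsilon\tau,1)$. We thus obtain a labelled triangulation of $Q$. The determinant $\det(UV^{-1})$ on each tetrahedron has the sign of the corresponding triangle. Theorem 3.2 gives assertion 3 and completes the proof.

The example has the following consequence for the number of solutions. The *index* of a solution interior to a simplex is the sign of that simplex.

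**4.2. [Corollary]** *Let $f$ be as in Theorem 4.1, and let $P\subset R^3$ be a convex polyhedron with the origin in its interior. There is a triangulation $K_0$ of $P$ such that, for every subdivision $K$ of $K_0$, the system $f_K(x)=c$ has at least three solutions, one of index $-1$, for all $c$ in some non-empty open set.*

Choose a closed ball $B$ about $0$ that misses $f(\partial P)$. Take $K_0$ to contain a small multiple of $\Pi$ as a subcomplex. Take it also so fine that, for every subdivision $K$, the simplices at the origin are mapped into $B$ and the linear homotopy from $f$ to $f_K$ avoids $B$ on $\partial P$.

The sum of the indices at a regular value in $B$ is then the degree of $f$, which is $1$. By Theorem 4.1 some tetrahedron at the origin is negative. Each regular value in the interior of its image has a solution of index $-1$, and therefore at least two of index $+1$.

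## 5. Convex Polyhedra and Simplices

The initial triangulation in Corollary 4.2 can be built into the boundary of a convex polyhedron of higher dimension, by the familiar device of lifting to the graph of a convex function. Say that a triangulation $K$ *fails* for $f$ if $f_K$ is not one-to-one and some simplex is negative or flat.

Let $\psi$ be the maximum of finitely many affine functions on $R^n$, and let $P\subset R^n$ be a convex polyhedron. Let $P'\subset R^{n+1}$ be a convex polyhedron that projects onto $P$ and whose lower boundary is the graph of $\psi$ over $P$. Define
$$f'(x,h)=(f(x),\;h-\psi(x)).$$
If $f$ is a bi-Lipschitz P-function, so is $f'$. For two points with different $x$ we use a coordinate of $f$, and for two points with the same $x$ we use the last coordinate.

A triangulation $K'$ of $P'$ triangulates the lower boundary. By projection it *induces* a triangulation $K$ of $P$, on each simplex of which $\psi$ is affine.

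**5.1. [Lemma]** *If the induced triangulation $K$ fails for $f$, then $K'$ fails for $f'$.*

On the lower boundary $f'_{K'}(x,\psi(x))=(f_K(x),0)$, so $f'_{K'}$ is not one-to-one.

Let $\Delta$ be a negative or flat simplex of $K$, and let $\ell\le\psi$ be the affine function that equals $\psi$ on $\Delta$. The lift of $\Delta$ is a face of an $(n+1)$-simplex of $K'$ with one further vertex $(x^*,h^*)$, and $h^*>\ell(x^*)$. In the coordinates $(x,h-\ell(x))$ the matrix of $f'_{K'}$ on this simplex is block triangular. Its determinant is that of $f_K$ on $\Delta$, multiplied by
$$\frac{h^*-\psi(x^*)}{h^*-\ell(x^*)}\ge0 .$$
This proves the lemma.

**5.2. [Theorem]** *For every $n\ge4$ there are a bi-Lipschitz P-function of $R^n$ and a convex polyhedron in $R^n$ all of whose triangulations fail. For all sufficiently large $n$ the polyhedron can be chosen to be a simplex.*

Start from Corollary 4.2 with $r=0$ and with $P$ a tetrahedron. Let $\ell_j=0$ be equations of the planes of the triangles of $K_0$. Take $\psi=\sum_j|\ell_j|$, and let $P'$ be the region over $P$ between the graph of $\psi$ and a high horizontal hyperplane. A tetrahedron on which $\psi$ is affine is cut by none of the planes. So every induced triangulation subdivides $K_0$, and Lemma 5.1 settles $n=4$. Repeating the construction with $\psi=0$ settles every larger $n$.

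For the second assertion recall that *starring* a complex at a point $p$ replaces each simplex containing $p$ by the joins of $p$ with its faces not containing $p$. If an edge has its ends strictly on opposite sides of a plane, starring at the point of intersection removes that edge and creates no new edge of this kind. Treating the planes $\ell_j=0$ in turn, we obtain a subdivision of $K_0$ from the single tetrahedron $P$ by finitely many starrings.

Now suppose that $P$ is an $n$-simplex, that $K$ arises from it by starring at $p_1,\dots,p_m$, and that every subdivision of $K$ fails for $f$. Let $P'$ be the simplex spanned by $P\times\{0\}$ and $(p_1,-1)$. Its lower boundary is the graph of a convex function $\psi$, and its lower faces project to the simplices obtained by starring $P$ at $p_1$.

Star $P'$ successively at the points $(p_j,\psi(p_j))$, $j=2,\dots,m$. The resulting triangulation induces $K$, so by Lemma 5.1 all of its subdivisions fail for $f'$. We have raised the dimension by one and removed one starring. After $m$ such steps we reach a simplex all of whose triangulations fail. Adding further starrings at the outset gives every larger dimension, and Theorem 5.2 is proved.

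This theorem differs from Theorem 4.1 in two respects. Its mappings have creases, and the offending determinant may be zero rather than negative.

## 6. Equations in the Plane

We finally show that dimension three is the lowest in which such examples exist. Dimension one is trivial.

**6.1. [Theorem]** *Let $K$ be a triangulation of a polyhedron $P\subset R^2$, and let $f:P\to R^2$ be continuous and one-to-one. Then $K$ has a subdivision $K'$ for which $f_{K'}$ is one-to-one. If $f$ preserves orientation, $K'$ can be chosen with all its triangles positive.*

Since $K$ is arbitrary, $K'$ can be made as fine as we please. The proof overlays two triangulations, as in [1], after removing superfluous crossings in the manner usual for curves on surfaces (see [6]). The additional point is that the remaining crossings can be placed on the graph of $f$.

We use one result from [10, Chapter 6]. An embedding in $R^2$ of a finite one-dimensional complex can be uniformly approximated by piecewise linear embeddings that agree with it at the original vertices. The new break points need not lie on the original curves.

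Let $V$ be the vertex set of $K$ and $G$ the union of its edges. Enclose $f(P)$ in the interior of a large triangle. Let $N$ be a triangulation of that triangle whose vertices are its three corners and the points of $f(V)$.

A *drawing* is a piecewise linear embedding $h$ of $G$ in the interior of the large triangle, equal to $f$ on $V$, with the following property. For each triangle $\Delta$ of $K$, the curve $h(\partial\Delta)$ has the same orientation as $f(\partial\Delta)$, and the open region $D_\Delta$ inside it is disjoint from $h(G)$. These regions are then disjoint from one another.

Every sufficiently close approximation $h$ supplied by the cited result is a drawing. To see this, note that $f(\Delta)$ is the closed region bounded by $f(\partial\Delta)$. The winding numbers of this curve about the image of the barycentre of $\Delta$, and about the images of the midpoints of the edges not in $\Delta$, are unchanged by a small perturbation.

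After moving the break points slightly, we may suppose that $h$ is in *general position*: $h(G\setminus V)$ meets the edges of $N$ at finitely many points, and passes from one side to the other at each. We call these points, and also their preimages in $G$, *crossings*. They cut the edges of the drawing into *arcs*, each lying in one triangle of $N$.

Call a drawing *taut* if each edge of $K$ is drawn in one of two ways: as an edge of $N$, in which case it is considered to have no crossings, or as a chain of straight chords through the interiors of triangles of $N$, passing to a new triangle at each crossing.

**6.2. [Lemma]** *For every drawing $h$ in general position there is a taut drawing whose crossings are among those of $h$ and have the same images.*

Suppose that an arc has both ends on one closed side of its triangle, and that at least one end is a crossing. The arc and the segment between its ends bound a disc. Choose an innermost disc of this kind. It contains no other arc, since such an arc would be of the same kind. Consequently there is no crossing in the interior of the segment.

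We can therefore push the arc just across the segment, by an isotopy of the plane that fixes $f(V)$. This removes the crossing or crossings at its ends, creates none, and moves no others. Repeat until no such arc remains.

An arc that now has both ends on one side joins two vertices of $N$ and is an entire edge of the drawing. The disc between it and that side contains no other arc, so we may push it onto the side. The remaining arcs in each triangle do not cross, no two have the same pair of ends, and none has both ends on one side. A homeomorphism of the triangle fixing its boundary makes them all straight. This proves the lemma.

Call the vertices of $K$ and the crossings *marked points*.

**6.3. [Lemma]** *Let $h$ be taut. There is a subdivision $K'$ of $K$, whose vertices are the marked points, on which the interpolant of $h$ is one-to-one. It has the orientation of $f$ on each triangle of $K$.*

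Fix a triangle $\Delta$ of $K$. The region $D_\Delta$ contains no vertex of $N$. The edges of $N$ therefore meet it in non-crossing diagonals between images of marked points of $\partial\Delta$, and exactly one diagonal starts at each crossing. Each resulting cell is a part of a triangle of $N$ cut out by chords. It is convex, with an angle less than $\pi$ at each of its marked points.

No diagonal joins two points belonging to the same closed edge of $\Delta$. Otherwise choose one whose ends are nearest along that edge. A marked point between its ends would start another such diagonal with nearer ends. If there is no marked point between them, the diagonal coincides with a boundary segment, which is impossible.

We may thus draw the corresponding straight diagonals in $\Delta$. They pass through its interior and do not cross. They cut $\Delta$ into convex cells corresponding to those of $D_\Delta$. Since a diagonal starts at each crossing, these cells also have an angle less than $\pi$ at every marked point.

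Triangulate corresponding cells by corresponding diagonals. The interpolant maps $\Delta$ homeomorphically onto the closure of $D_\Delta$, with the orientation of $h(\partial\Delta)$. It is one-to-one on $G$, and the regions $D_\Delta$ are disjoint from each other and from $h(G)$. This proves the lemma.

To prove Theorem 6.1 it remains to find a taut drawing that agrees with $f$ at its marked points. Take drawings $h_j$ in general position that converge uniformly to $f$ on $G$, and apply Lemma 6.2 to each. The $h_j$ are equicontinuous. We claim that the surviving crossings stay apart as $j\to\infty$.

On an edge with crossings, the first chord joins a vertex of $N$ to the opposite side of a triangle. Its length is at least the least altitude in $N$. The same holds for the last chord. By equicontinuity, all surviving crossings therefore lie in a fixed compact subset $G_1$ of $G\setminus V$.

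Since $f$ is one-to-one, $f(G_1)$ contains no vertex of $N$. So for large $j$ the images of the crossings keep a fixed positive distance from those vertices. Consecutive crossings have images on different sides of a triangle, and these images are consequently a fixed positive distance apart. By equicontinuity the same is true of the crossings themselves. This proves the claim.

The number of surviving crossings is thus bounded. Pass to a subsequence in which their arrangement along the edges of $K$ and of $N$ is constant, and in which each crossing converges. The limits are distinct points of $G\setminus V$. The limits of their images are their values under $f$. These values are distinct, are not vertices of $N$, and lie on the same edges of $N$ in the same order.

Take one taut drawing from the subsequence, and slide its crossings and their images along their edges to these limiting positions. No order changes, so the drawing remains taut. It now agrees with $f$ at every marked point, and Lemma 6.3 completes the proof of Theorem 6.1.
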